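# When Does Active Information Acquisition Help in Linear Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear program (LP) whose $n$ objective coefficients are unknown and can be sampled with Gaussian noise. We ask how much is saved by choosing the samples actively rather than by a schedule fixed in advance. The answer is governed by the equality constraints. (1) Any active algorithm that draws $N$ samples can be converted into a static algorithm with the same guarantee that draws about $\kappa N+n$, where $\kappa$ is a weighted $\ell_2/\ell_1$ distortion of the kernel of the equalities. The factor $\kappa$ is best possible for every kernel and every error probability below $1/2$. (2) For $k$ random equalities, $\kappa=\Theta(\min\{n,(n/k)\ln(en/k)\})$. With $n/2$ of them and $n$ large, round-robin sampling is within a factor of $10$ of every active algorithm, on every objective. The conversion also transfers static lower bounds to active algorithms. We use it to determine the minimax sample complexity of all such LPs, and to show that a factor-$n$ overhead over the standard instance lower bound is necessary for LPs with nearly linearly many constraints.

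## 1 INTRODUCTION

A refinery buys ingredients subject to balance equations and learns their worth from assays. A carrier routes freight subject to flow conservation and learns its costs from trial runs. Both must solve a program

$$\max_x\ c^Tx\quad\text{s.t.}\quad Ax\le b,\ x\ge0 \tag{1}$$

while seeing $c$ only through costly, noisy measurements. Zheng, Waggoner, Liu and Chen (2018) formalized this as *active information acquisition for linear optimization* (AIALO). Their algorithms choose each parameter to sample in the light of earlier samples, with the aim of improving on a *static* approach that samples all parameters alike.

A static plan has practical advantages, since its measurements can be ordered ahead of time and made in parallel. A planner would therefore like to know whether active sampling is worth the trouble. *Can one tell from the known constraints how much it can save?*

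One might expect large savings to be possible whenever the feasible region has high dimension. On a cube, for example, an active algorithm can spend its whole budget on one undecided coordinate and save a factor of $n$. We show that this expectation fails in the presence of equality constraints $Ex=f$, written in (1) as pairs of inequalities. Adding a combination of the rows of $E$ to $c$ does not change the problem, so only the quantities $c^Td$ with $Ed=0$ matter. If every such $d$ is spread over many coordinates, precise knowledge of a few coefficients is of no use.

### 1.1 APPROACHES AND RESULTS

**The gain from active sampling.** For $V=\ker E$, define

$$\kappa(V)=\inf_\lambda\ \max_{d\in V\setminus\{0\}}\frac{\sum_i d_i^2/\lambda_i}{\|d\|_1^2},$$

where $\lambda$ ranges over positive probability vectors. Over all LPs with these equalities, the largest factor that active sampling can save is exactly $\kappa(V)$ (Corollary 3). The upper bound is a black-box simulation (Theorem 2). We collect samples on a fixed schedule and use them to answer the active algorithm's requests. The answers have exactly the law they would have under a random objective equivalent to $c$.

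**Which constraints allow a gain.** For $k$ Gaussian equalities, $\kappa$ has order $\min\{n,(n/k)\ln(en/k)\}$, and no $k$ equalities give a smaller order. When $k\ge n/2$, it is at most $10$ with high probability (Theorem 4). Networks are different: there $\kappa$ is within a logarithmic factor of the dimension of $V$ (Proposition 5).

**New lower bounds.** When the uniform $\lambda$ gives a bounded ratio, we determine the minimax sample complexity of every feasible region up to a constant factor (Theorem 6). We also strengthen the worst-case lower bound of Zheng et al. They show that $\Omega(n)$ times their instance lower bound can be necessary, using the convex hull of exponentially many random points. We obtain the same overhead with $O(n^{1+\zeta})$ constraints, for any $\zeta>0$ (Theorem 7).

## 2 RELATED WORK

**Pure exploration.** The unknown-objective results of Zheng et al. build on Chen et al. (2017). The model is a case of the transductive linear bandit (Fiez et al., 2019). Soare et al. (2014) compare static and adaptive allocations in linear bandits, and Maynard-Zhang et al. (2026) show the importance of adjacent vertices for identification. Katz-Samuels et al. (2020) give upper bounds in terms of a Gaussian width. Their corresponding lower bound applies to the non-interactive maximum likelihood rule, whereas ours apply to all algorithms.

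**Limits of adaptivity.** Arias-Castro et al. (2013) show that adaptivity helps little in sparse estimation. Closest to our question, Maiti, Xu and Jamieson (2026) determine the static minimax rate for finding an $\varepsilon$-best arm in a linear bandit. They show that adaptivity gains at most logarithmic factors on several action sets, and a polynomial factor on another. A recent preprint on value estimation (arXiv:2612.11476) examines whether adaptive learners can escape the moment-matching bound of Cai and Low (2011). It also discusses how measurements spread over many coordinates limit adaptivity. These works compare worst-case rates for a particular task. Our comparison holds instance by instance, applies to arbitrary algorithms, and has an exact constant.

**Comparison of experiments.** Fixed Gaussian linear experiments are ordered by their information matrices (Hansen and Torgersen, 1974). Smith and Thakurta (2022) simulate adaptively chosen Gaussian observations of a scalar from a single observation, in order to prove a privacy composition theorem; see also Koskela et al. (2022). Our simulator uses a matrix version of their idea, and its splitting step is Gaussian data fission (Leiner et al., 2021). Averaging over a nuisance parameter is classical, as is the role of the $\ell_1$ norm in estimating one linear function (Elfving, 1952). The new ingredient is that, after this averaging, one static design dominates *all* active ones at cost $\kappa$.

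**Almost Euclidean subspaces.** The existence of large subspaces on which the $\ell_1$ and $\ell_2$ norms are nearly proportional is due to Kashin (1977), and the sharp order is due to Garnaev and Gluskin (1984). Theorem 4 translates this known geometry to our setting.

## 3 MODEL AND PRELIMINARIES

### 3.1 THE PROBLEM

The feasible region $P\subset\mathbb R^n$ of (1) is a known polytope with more than one point. Every coefficient of $c$ is unknown. As in the unknown-objective setting of Zheng et al., a sample of $c_i$ is an independent draw from $\mathcal N(c_i,1)$.

Let $V(P)=\operatorname{span}(P-P)$. If $P$ satisfies $Ex=f$, then $V(P)\subseteq\ker E$. Two objectives are *equivalent* if their difference is orthogonal to $V(P)$. They then differ by a constant on $P$, so they have the same optimal solutions and the same optimality gaps.

For an objective with unique optimum $x^*$, Zheng et al. define

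$$Low(c)=\min\Big\{\sum_i\tau_i:\ \tau\ge0,\ \sum_i\frac{(x_i-x_i^*)^2}{\tau_i}\le\big(c^T(x^*-x)\big)^2\text{ for all vertices }x\Big\}.$$

Equivalent objectives have the same value of $Low$.

A *design* is a probability vector $\lambda\in\mathbb R^n$ with positive entries. For $D\subseteq\mathbb R^n$, put

$$\kappa_\lambda(D)=\sup_{d\in D\setminus\{0\}}\frac{\sum_id_i^2/\lambda_i}{\|d\|_1^2},\qquad \kappa(D)=\inf_\lambda\kappa_\lambda(D).$$

We write $\kappa_{\rm unif}$ when $\lambda_i=1/n$. Every nonzero subspace satisfies $1\le\kappa(V)\le\kappa_{\rm unif}(V)\le n$.

For intuition, consider estimating $c^Td$ with variance $1$. Sampling in proportions $\lambda$ takes $\sum_id_i^2/\lambda_i$ samples. The best proportions for this particular $d$ take $\|d\|_1^2$.

### 3.2 ALGORITHM SPECIFICATION

An algorithm may be randomized and may depend on $P$ and $\delta$. It is *$\delta$-correct* if, on every objective with a unique optimum, it outputs that optimum with probability at least $1-\delta$. Zheng et al. give a $\delta$-correct algorithm. They also prove that, for $\delta<0.1$, every $\delta$-correct algorithm draws $\Omega(Low(c)\ln(1/\delta))$ samples in expectation on each such $c$.

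An algorithm is *static* if it samples along a deterministic sequence of indices fixed in advance. It may use the data to decide when to stop and what to output.

**Definition 3.1 (Sample bound).** A *sample bound* is a function $N(c)\in[0,\infty]$ that takes equal values on equivalent objectives. An algorithm *meets* $N$ if, for every $c$ with a unique optimum, with probability at least $1-\delta$ it outputs that optimum after at most $N(c)$ samples.

Any bound expressed through $P$, $Low$ and optimality gaps is a sample bound in this sense.

**Definition 3.2 (Gain).** The *gain* $G_\delta(P)$ is the infimum of the numbers $g>0$ for which there is a constant $K$ with the following property: whenever some algorithm meets a sample bound $N$, some static algorithm meets $gN+K$.

## 4 THE GAIN FROM ACTIVE SAMPLING

### 4.1 LOWER BOUND

Let $D(P)\subseteq V(P)$ be the set of directions of the edges of $P$.

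**Theorem 1 (Lower bound on the gain).** *For every $P$ and $\delta\in(0,1/2)$, we have $G_\delta(P)\ge\kappa(D(P))$. For every nonzero subspace $V$, there is a $P$ with $V(P)=V$ and $\kappa(D(P))=\kappa(V)$.*

The idea (proof in Appendix A.1) is to use objectives for which the two ends of an edge are nearly tied. An active algorithm locates the edge cheaply and then samples in the proportions best for it. A static algorithm must serve all edges with one schedule.

### 4.2 STATIC SIMULATION ALGORITHM

**Background.** Fix a nonzero subspace $V$, let $\Pi$ be the orthogonal projection onto it, and put $Q=I-\Pi$ and $\theta=\Pi c$. The *masked run* of an algorithm $\mathcal A$ draws $v\sim\mathcal N(0,nQ)$ once and runs $\mathcal A$ on the objective $\theta+v$. If $V\supseteq V(P)$, this objective is always equivalent to $c$.

For requests $i_1,\dots,i_t$, let $R_t$ be the matrix whose rows are the corresponding standard basis vectors. If the requests were fixed in advance, the answers $Y$ in the masked run would have law

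$$\mathcal N(R_t\theta,\Sigma_t),\qquad \Sigma_t=I+nR_tQR_t^T.$$

Write $\Sigma_t=L_tL_t^T$, with $L_t$ lower triangular and having positive diagonal. Let $u_1,\dots,u_t\in V$ be the rows of $L_t^{-1}R_t\Pi$. Since $L_s$ is the leading block of $L_t$ for $s\le t$, each $u_s$ depends only on $i_1,\dots,i_s$.

The entries of $W=L_t^{-1}Y$ would then be independent, with $W_s\sim\mathcal N(u_s^T\theta,1)$. Our simulator produces these entries one at a time from static data.

**Algorithm and results.** In Algorithm 1, $M_t$ and $B_t$ are operators on $V$ and are inverted there. The operator $M_t$ is the information about $\theta$ collected so far, and $B_t$ is the part not yet used.

> **Algorithm 1: Static simulation**
>
> Input: $V$, a design $\lambda$, a number $\bar\kappa\ge\kappa_\lambda(V)$, and an algorithm $\mathcal A$.
>
> For $t=1,2,\dots$:
>
> 1. If $\mathcal A$ stops, return its output. Otherwise record its request $i_t$ and compute $L_t$ and $u_t$.
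> 2. Sample in a fixed order until each $c_i$ has been sampled $\tau_i(t)=\lfloor\bar\kappa(t+1)\lambda_i\rfloor+1$ times in total. Let $\hat c(t)$ be the vector of empirical means.
> 3. Set $M_t=\big(\Pi\operatorname{diag}(1/\tau_i(t))\,\Pi\big)^{-1}$ and $Z_t=M_t\Pi\hat c(t)$.
> 4. Set $B_t=M_t-\sum_{s<t}u_su_s^T$ and $X_t=Z_t-\sum_{s<t}u_sW_s$.
> 5. Draw a fresh $\xi_t\sim\mathcal N(0,1)$ and set $W_t=u_t^TB_t^{-1}X_t+\xi_t\sqrt{1-u_t^TB_t^{-1}u_t}$.
> 6. Answer the request with the last entry of $L_t(W_1,\dots,W_t)^T$.

Step 2 ignores the requests, so the algorithm is static. With the uniform design it samples in round-robin order.

**Theorem 2 (Static simulation).** *Algorithm 1 is well defined. For every $c$, the requests, answers and output of $\mathcal A$ have exactly the same joint law as in the masked run. Answering $t$ requests takes at most $\bar\kappa(t+1)+n$ real samples.*

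*Proof sketch.* Any linear statistic of $t$ masked answers that has variance $1$ has mean $d^T\theta$ for some $d\in V$ with $\|d\|_1^2\le t+1$. The static data estimate every such function with variance below $1$. This gives $\sum_{s\le t}u_su_s^T\prec M_t$ for all possible requests. Step 5 splits off an observation with the required law and leaves a remainder independent of it, so the argument can be repeated. The full proof is in Appendix A.2. ∎

**Corollary 3 (Exact gain).** *For every $\delta\in(0,1/2)$, every $P$ and every nonzero subspace $V$,*

$$\kappa(D(P))\le G_\delta(P)\le\kappa(V(P)),\qquad\max_{P:\,V(P)=V}G_\delta(P)=\kappa(V).$$

*Proof.* Suppose $\mathcal A$ meets $N$, and simulate it with the subspace $V(P)$. For each mask $v$, the objective $\theta+v$ has the same optimum and the same value of $N$ as $c$. Averaging over $v$ shows that Algorithm 1 meets $\kappa_\lambda(V(P))(N+1)+n$. Take the infimum over $\lambda$ and apply Theorem 1. ∎

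**Discussion.** The same averaging transfers bounds on expected sample size and guarantees of approximate optimality, provided they hold for all equivalent objectives. If $\mathcal A$ has a fixed budget, all real samples can be taken in one batch. The simulator needs only elementary linear algebra, and it need not know the inequality constraints.

The mask is essential to this argument. Without it, a request for $c_i$ would carry information $\Pi e_ie_i^T\Pi$. Taking traces shows that an average of these matrices must be multiplied by at least $\dim V$ to dominate them all.

## 5 WHICH CONSTRAINTS ALLOW A GAIN

The proofs for this section are in Appendix B.

**Theorem 4 (Random equalities).** *Let $1\le k<n$.*

*(a) Every subspace $V$ of codimension $k$ has $\kappa(V)=\Omega(\min\{n,(n/k)\ln(en/k)\})$.*

*(b) If $E\in\mathbb R^{k\times n}$ has independent standard Gaussian entries, then with probability at least $1-e^{-k/50}$,*

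$$\kappa_{\rm unif}(\ker E)\le32\,\frac nk\ln\frac{16n}k.$$

*(c) If moreover $k\ge n/2$, then $\kappa_{\rm unif}(\ker E)\le10$ with probability $1-e^{-\Omega(n)}$ as $n\to\infty$.*

On the event in (c), round-robin sampling meets $10N+n+10$ whenever any algorithm meets $N$. This holds simultaneously for all right-hand sides, all additional inequalities and all $\delta$, although the feasible region may have dimension $n/2$.

**Proposition 5 (Combinatorial constraints).** *Let $\delta\in(0,1/2)$.*

*(a) The gain is $n$ for the cube $[0,1]^n$, $n/2$ for the probability simplex, and $n/4$ for the assignment polytope with $n=q^2$ variables.*

*(b) Let $E$ be the incidence matrix of a network. Let $\nu\ge1$ be its largest number of edge-disjoint cycles, ignoring orientation. Then*

$$\nu\le\kappa(\ker E)\le\dim\ker E=O(\nu\ln(\nu+1)).$$

**Unknown constraints.** Theorem 2 also applies to $\max\{c^Tx:Ax\le b\}$ with free variables, where $A\in\mathbb R^{m\times n}$, $m>n$, and $b$ is the unknown vector. Replacing $b$ by $b+Az$ translates the feasible region. This preserves feasibility, the constraints binding at the optimum, and the optimal dual solutions. For these questions, take $V=\ker A^T$.

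For Gaussian $A$, with high probability, round-robin sampling then reproduces any translation-invariant guarantee at a factor $O((m/n)\ln(em/n))$, plus $m$ samples. The factor is $10$ when $m\le2n$ and $n$ is large. This does not cover the primal solution, which moves with $z$.

## 6 LOWER BOUNDS FOR ACTIVE ALGORITHMS

When $\kappa_{\rm unif}$ is bounded, Theorem 2 reduces lower bounds for active algorithms to lower bounds for a single Gaussian observation of $c$. We give two applications, proved in Appendix C.

### 6.1 MINIMAX SAMPLE COMPLEXITY

Let $N^*(P,\varepsilon,\delta)$ be the smallest fixed budget with which some algorithm returns an $\varepsilon$-optimal point of $P$ with probability at least $1-\delta$, for every $c$. Let $w(P)=\mathbb E\max_{x\in P}g^Tx$ for $g\sim\mathcal N(0,I)$, and let $\operatorname{diam}(P)$ be the Euclidean diameter.

**Theorem 6 (Minimax rate).** *Let $\delta\le0.1$ and*

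$$H=\frac n{\varepsilon^2}\Big(w(P)^2+\operatorname{diam}(P)^2\ln\frac1\delta\Big).$$

*For an absolute constant $C$,*

$$\frac{H/C-n}{\kappa_{\rm unif}(V(P))}-1\ \le\ N^*(P,\varepsilon,\delta)\ \le\ CH+n.$$

Thus, under the equalities of Theorem 4(c), every feasible region has $N^*=\Theta(H)$ once $H$ exceeds a constant multiple of $n$. The static part of the proof follows Maiti et al. (2026), and the simulation extends it to all algorithms.

### 6.2 HARD PROGRAMS WITH FEW CONSTRAINTS

**Theorem 7 (Worst-case lower bound).** *Fix $\zeta>0$. For all sufficiently large $n$, there is a feasible region with $n$ variables and $O(n^{1+\zeta})$ constraints that has the following property. For every $\delta\in(0,0.1)$ and every $\delta$-correct algorithm, there are objectives with arbitrarily large $Low(c)$ on which the algorithm draws*

$$\Omega\big(Low(c)\,(n+\ln\delta^{-1})\big)$$

*samples in expectation. The implied constant depends only on $\zeta$.*

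*Proof sketch.* We use a pyramid whose apex is optimal when a hidden sign vector is far from a certain code. Static sampling cannot tell a random codeword from a random sign vector until it learns a constant amount about each sign. We embed the pyramid in a subspace with $\kappa_{\rm unif}\le10$, so that active sampling faces the same obstacle. ∎

The factor $n$ matches the upper bound of Katz-Samuels et al. (2020), up to their logarithmic factors.

## 7 DISCUSSION AND FUTURE WORK

Corollary 3 is exact for each system of equalities, but for an individual polytope its two bounds can differ. For a full-dimensional polytope, the upper bound is the trivial factor $n$. Introducing slack variables does not improve it, because their costs are known and cannot be masked. One question is whether $G_\delta(P)$ has a geometric description for every $P$.

A second question concerns the noise. The simulation relies on the independence of uncorrelated Gaussian variables. We do not know whether the same factor suffices for unknown subgaussian noise.

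## A Proofs for the Gain from Active Sampling

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $z_\delta=\Phi^{-1}(1-\delta)$. Suppose each coordinate $i$ is sampled a fixed number $\tau_i$ of times. If a randomized test accepts with probability at least $1-\delta$ under $c$ and at most $\delta$ under $c'$, the Neyman–Pearson lemma gives

$$\sum_i\tau_i(c_i-c_i')^2\ge4z_\delta^2. \tag{2}$$

### A.1 Proof for Theorem 1

For each edge $e$, label its endpoints $x_e^+$ and $x_e^-$. Let $d_e$ be $x_e^+-x_e^-$ scaled to have $\ell_1$ norm $1$. Choose an objective $o_e$ whose set of maximizers is exactly $e$.

The points $\Pi o_e$ are distinct, where $\Pi$ projects onto $V(P)$. Hence there is $\rho>0$ such that the sets $\{c:\|\Pi(c-o_e)\|_2\le2\rho\}$ are disjoint, and all maximizers of an objective in the set for $e$ lie in $e$. Put

$$c_e=o_e+\gamma d_e/\|d_e\|_2^2,$$

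with $\gamma>0$ small enough that $\|c_e-o_e\|_2\le\rho/2$ for all $e$. Then $d_e^Tc_e=\gamma$, and $x_e^+$ is the unique optimum for $c_e$.

**An active algorithm.** Fix $\delta'\in(0,\delta)$. Put $\eta=(\delta-\delta')/2$ and $N_0=4z_{\delta'}^2/\gamma^2$. Each step below uses fresh samples.

1. Sample each coordinate $K_0$ times, where $K_0$ is independent of $\gamma$ and ensures $\|\hat c-c\|_2\le\rho/2$ with probability at least $1-\eta$. Select the edge $e$ with $\|\Pi(\hat c-o_e)\|_2\le\rho$. If there is none, go to step 3.
2. Sample each $c_i$ exactly $\lceil N_0|d_{e,i}|\rceil$ times. The resulting unbiased Gaussian estimate of $d_e^Tc$ has variance at most $1/N_0$. If it exceeds $\gamma/2$, output $x_e^+$ and stop.
3. Run any $\eta$-correct algorithm.

Suppose $c$ has a unique optimum and step 1 is accurate. If an edge $e$ is selected, the optimum is one of its endpoints. Step 2 can then give a wrong output only if $d_e^Tc<0$, and in that case it does so with probability at most $\delta'$. The total error probability is at most $2\eta+\delta'=\delta$.

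If $c$ is equivalent to $c_e$, then with probability at least $1-\eta-\delta'$ the edge $e$ is selected and step 2 outputs $x_e^+$. The algorithm therefore meets the sample bound that equals $N_1=N_0+n(K_0+1)$ on the equivalence classes of the $c_e$ and is infinite elsewhere.

**Static algorithms.** Let $g,K$ be as in Definition 3.2, and put $T=\lfloor gN_1+K\rfloor$. Some $\delta$-correct static algorithm succeeds within $T$ samples, with probability at least $1-\delta$, on every $c_e$.

Let $\tau_i$ be one more than the number of occurrences of $i$ among its first $T$ indices. Since $\tau/(T+n)$ is a design, some edge $e$ satisfies

$$\sigma^2:=\sum_i\frac{d_{e,i}^2}{\tau_i}\ge\frac{\kappa(D(P))}{T+n}.$$

Consider the event that the algorithm outputs $x_e^+$ within $T$ samples. Its probability is continuous in $c$. It is at most $\delta$ when $c$ has a unique optimum and $d_e^Tc<0$. Such objectives are dense in $\{c:d_e^Tc\le0\}$, so the bound holds on this whole halfspace.

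In particular, it holds at the objective $c'$ given by $c'_i=c_{e,i}-\gamma d_{e,i}/(\tau_i\sigma^2)$, for which $d_e^Tc'=0$. Applying (2) to $c_e$ and $c'$ gives $\gamma^2/\sigma^2\ge4z_\delta^2$. Therefore

$$gN_1+K+n\ge\kappa(D(P))\,\frac{4z_\delta^2}{\gamma^2}.$$

Letting $\gamma\to0$ gives $g\ge\kappa(D(P))z_\delta^2/z_{\delta'}^2$. Now let $\delta'\uparrow\delta$.

**Attaining $\kappa(V)$.** Let $D$ be the finite set of vertices of $\{d\in V:\|d\|_1\le1\}$. The function $\sum_id_i^2/\lambda_i$ is convex in $d$, so $\kappa_\lambda(D)=\kappa_\lambda(V)$ for every $\lambda$.

Let $P$ be the Minkowski sum of the segments $[0,d]$ for $d\in D$, translated into the nonnegative orthant. Then $V(P)=V$. For $d\in D$, choose an objective orthogonal to $d$ and to no member of $D$ that is not parallel to $d$. Its maximizers form an edge parallel to $d$. Hence $\kappa(D(P))=\kappa(V)$. ∎

### A.2 Proof for Theorem 2

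The number of real samples is $\sum_i\tau_i(t)\le\bar\kappa(t+1)+n$. The other claims rest on two lemmas.

**Lemma A.1.** *For every sequence of requests, $\sum_{s\le t}u_su_s^T\prec M_t$ on $V$.*

*Proof.* Since $\tau_i(t)>\bar\kappa(t+1)\lambda_i$, every nonzero $d\in V$ satisfies

$$d^TM_t^{-1}d=\sum_i\frac{d_i^2}{\tau_i(t)}<\frac{\|d\|_1^2}{t+1}. \tag{3}$$

Fix a nonzero $h\in V$. By the definition of the $u_s$,

$$\sum_{s\le t}(u_s^Th)^2=(R_th)^T\Sigma_t^{-1}(R_th)=\max_{a^T\Sigma_ta=1}(a^TR_th)^2.$$

Let $a$ attain the maximum, and put $y=R_t^Ta$ and $d=\Pi y$. Then $a^TR_th=d^Th$ and $\|a\|_2^2+n\|Qy\|_2^2=1$. Also $\|y\|_1\le\|a\|_1$. By Cauchy–Schwarz,

$$\|d\|_1\le\|y\|_1+\|Qy\|_1\le\sqrt t\,\|a\|_2+\sqrt n\,\|Qy\|_2\le\sqrt{t+1}.$$

By (3), $d^TM_t^{-1}d<1$, and this also holds if $d=0$. Thus

$$(d^Th)^2\le(d^TM_t^{-1}d)(h^TM_th)<h^TM_th.\qquad∎$$

The lemma gives $B_t\succ u_tu_t^T$. Hence $B_t$ is invertible and $u_t^TB_t^{-1}u_t<1$, so step 5 is well defined.

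**Lemma A.2.** *With $Z_0=0$ and $M_0=0$, the increments $Z_t-Z_{t-1}$ are independent and have laws $\mathcal N((M_t-M_{t-1})\theta,\ M_t-M_{t-1})$.*

*Proof.* The schedule is deterministic, so we may regard $Z_t$ as defined for all $t$. These vectors are jointly Gaussian, with means $M_t\theta$. For $s\le t$, the covariance of $\hat c(s)$ and $\hat c(t)$ is $\operatorname{diag}(1/\tau_i(t))$. Hence

$$\operatorname{Cov}(Z_s,Z_t)=M_sM_t^{-1}M_t=M_s.$$

The increments are therefore uncorrelated and have the stated covariances. ∎

Now condition on the internal randomness of $\mathcal A$, so that each request is a function of the earlier answers. The map between $(Y_1,\dots,Y_t)$ and $(W_1,\dots,W_t)$ is then invertible, one entry at a time. It suffices to show that, in both runs,

$$W_t\mid W_1,\dots,W_{t-1}\ \sim\ \mathcal N(u_t^T\theta,1) \tag{4}$$

whenever a $t$-th request is made.

**The masked run.** Given $v$, the answers have density $\prod_{s\le t}\phi(y_s-\theta_{i_s}-v_{i_s})$, where the indices are determined by $y$. Integrating over $v$ gives the density of $\mathcal N(R_t\theta,\Sigma_t)$ at $y$. Dividing by the same expression for $t-1$ shows that the conditional law of $Y_t$ is the one obtained by treating $i_1,\dots,i_t$ as fixed. This proves (4).

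**The simulated run.** Let $\mathcal H_t$ denote $W_1,\dots,W_t$. Both $u_t$ and $B_t$ are determined by $\mathcal H_{t-1}$. We prove by induction that

$$X_t\mid\mathcal H_{t-1}\ \sim\ \mathcal N(B_t\theta,B_t). \tag{5}$$

For $t=1$ this is Lemma A.2. Assume (5) and condition on $\mathcal H_{t-1}$. Then $X_t$ and $W_t$ are jointly Gaussian, and step 5 gives

$$\mathbb EW_t=u_t^T\theta,\qquad\operatorname{Var}W_t=1,\qquad\operatorname{Cov}(X_t,W_t)=u_t.$$

This proves (4) at time $t$. It also shows that $X_t-u_tW_t$ is uncorrelated with $W_t$, and hence independent of it. So, given $\mathcal H_t$,

$$X_t-u_tW_t\sim\mathcal N\big((B_t-u_tu_t^T)\theta,\ B_t-u_tu_t^T\big).$$

Finally, $X_{t+1}=(X_t-u_tW_t)+(Z_{t+1}-Z_t)$. The last increment is independent of $Z_1,\dots,Z_t,\xi_1,\dots,\xi_t$, which determine $X_t$ and $\mathcal H_t$. Adding its mean and covariance from Lemma A.2 gives (5) at time $t+1$. ∎

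## B Proofs for Particular Constraints

### B.1 Proof for Theorem 4

**Part (a).** We use the lower bound of Garnaev and Gluskin (1984). For $1\le k<n'$, every subspace of $\mathbb R^{n'}$ of codimension at most $k$ contains a nonzero $d$ with

$$\|d\|_2^2\ge c_0\min\{1,\ln(en'/k)/k\}\,\|d\|_1^2,$$

where $c_0>0$ is absolute.

If $k>n/4$, the claim follows from $\kappa\ge1$. Otherwise fix a design $\lambda$. There are $n'\ge n/2$ coordinates with $\lambda_i\le2/n$. The vectors of $V$ supported on them form a subspace of $\mathbb R^{n'}$ of codimension at most $k$. Each such vector satisfies $\sum_id_i^2/\lambda_i\ge(n/2)\|d\|_2^2$, and the quoted bound finishes the proof.

**Parts (b) and (c).** We use Gordon's (1988) escape theorem in the form given by Chandrasekaran et al. (2012). Put $a_k=k/\sqrt{k+1}$. If $S$ is a closed subset of the unit sphere with $w(S)<a_k$, then

$$\Pr[S\cap\ker E\ne\emptyset]\le\exp\big(-(a_k-w(S))^2/2\big).$$

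Take $S=\{d:\|d\|_2=1,\ \|d\|_1\le r\sqrt n\}$. If $\ker E$ misses $S$, then $\kappa_{\rm unif}(\ker E)\le r^{-2}$. We may assume that $S$ is nonempty.

For $t\ge0$, we have $g^Td\le t\|d\|_1+\sum_i(|g_i|-t)_+|d_i|$. Cauchy–Schwarz and Jensen's inequality give the standard estimate

$$w(S)\le\sqrt n\,\big(tr+\sqrt{\psi(t)}\big),\qquad\psi(t)=2\int_0^\infty y^2\phi(t+y)\,dy\le e^{-t^2/2}.$$

For (b), choose $t^2=2\ln(16n/k)$ and $r=\sqrt{k/n}/(4t)$. Then $w(S)\le\sqrt k/2$ and $a_k\ge\sqrt{k/2}$, so the failure probability is at most $e^{-k/50}$. Also $r^{-2}=32(n/k)\ln(16n/k)$.

For (c), choose $t=1$ and $r=10^{-1/2}$. Since $\psi(1)=4(1-\Phi(1))-2\phi(1)<0.151$, we have $w(S)<0.705\sqrt n$. For large $n$, we have $a_k>0.707\sqrt n$. ∎

### B.2 Proof for Proposition 5

**Part (a).** Let $j=1,2,4$ in the three cases. Every $d\in V(P)$ satisfies $\|d\|_1\ge j\|d\|_\infty$. For the simplex, this holds because the entries sum to zero. For assignments, all row and column sums vanish. An entry $a$ therefore forces the rest of its row and the rest of its column each to sum to $-a$, and the remaining block to sum to $a$. Since $\|d\|_2^2\le\|d\|_1\|d\|_\infty$, we get $\kappa_{\rm unif}\le n/j$.

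Conversely, consider the edges given by changing one coordinate of the cube, moving between two vertices of the simplex, or swapping two assignments. Their directions have $j$ nonzero entries, all $\pm1$, and their supports cover the coordinates equally often. For any design, the average of their ratios is

$$\frac1{j^2}\cdot\frac jn\sum_i\frac1{\lambda_i}\ge\frac nj.$$

The two bounds in Corollary 3 therefore coincide.

**Part (b).** Among $\nu$ edge-disjoint cycles, one has total $\lambda$-mass at most $1/\nu$. Its signed indicator $d$ lies in $\ker E$, and Cauchy–Schwarz gives $\sum_id_i^2/\lambda_i\ge\nu\|d\|_1^2$.

For the upper bound, let $p=\dim\ker E$. By Auerbach's lemma, $\ker E$ has a basis $f_1,\dots,f_p$ with $\|f_j\|_1=1$ in which all coefficients of any $d$ are at most $\|d\|_1$ in absolute value. Put $\lambda_i=p^{-1}\sum_j|f_{j,i}|$. Then $|d_i|\le p\lambda_i\|d\|_1$, so

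$$\sum_{i:\lambda_i>0}d_i^2/\lambda_i\le p\|d\|_1^2.$$

Coordinates with $\lambda_i=0$ vanish on $\ker E$ and can be given arbitrarily small positive mass. Hence $\kappa\le p$.

The last estimate is the theorem of Erdős and Pósa (1962) that a graph with at most $\nu$ edge-disjoint cycles has cycle space of dimension $O(\nu\ln(\nu+1))$. ∎

## C Proofs for the Lower Bounds

### C.1 Proof for Theorem 6

Write $w=w(P)$, $\Lambda=\operatorname{diam}(P)$ and $h(c)=\max_{x\in P}c^Tx$. Translate $P$ so that it contains $0$. This changes neither $w$ nor any optimality gap, and it makes $h$ a $\Lambda$-Lipschitz function.

**Upper bound.** Sample each coordinate $T$ times and optimize the empirical objective. The loss is at most $T^{-1/2}\max_{x\in P}g^T(x-x^*)$ for a standard Gaussian $g$. By Gaussian concentration, this is at most $T^{-1/2}(w+\Lambda\sqrt{2\ln(1/\delta)})$ with probability at least $1-\delta$. So $T=\lceil4H/n\rceil$ suffices.

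**Lower bound.** Theorem 2 gives an equally accurate algorithm that uses $T$ samples of each coordinate, where

$$nT\le\kappa_{\rm unif}(V(P))(N^*+1)+n.$$

We may assume that its output $\hat x$ always lies in $P$. It remains to show $nT=\Omega(H)$.

Let $u$ be a unit vector along a diameter of $P$. The objectives $\pm3\varepsilon u/\Lambda$ have disjoint sets of $\varepsilon$-optimal points. By (2),

$$\varepsilon\sqrt T\ge\Lambda z_\delta/3=\Omega\big(\Lambda\sqrt{\ln(1/\delta)}\big). \tag{6}$$

Next draw $c\sim\mathcal N(0,I/T)$. Its posterior mean is $\hat c/2$. We can therefore write $c=(g_1+g_2)/\sqrt{2T}$ with standard Gaussian vectors $g_1,g_2$, where $g_1$ is a function of the data and $g_2$ is independent of the data and of $\hat x$. With $g=(g_1+g_2)/\sqrt2$,

$$\sqrt{2T}\,\big(h(c)-c^T\hat x\big)\ge\sqrt2\,h(g)-h(g_1)-g_2^T\hat x.$$

The right side has mean $(\sqrt2-1)w$. By the Gaussian Poincaré inequality and $\|\hat x\|_2\le\Lambda$, its standard deviation is at most $(2+\sqrt2)\Lambda$. By Chebyshev's inequality, it is at least $0.4w-7\Lambda$ with probability at least $3/4$.

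The loss is at most $\varepsilon$ with probability at least $0.9$, so $\varepsilon\sqrt{2T}\ge0.4w-7\Lambda$. Together with (6), this gives $nT=\Omega(H)$. ∎

### C.2 Proof for Theorem 7

Put $\ell=\lfloor\zeta\log_2n\rfloor$, $r=\lfloor(n/2-1)/\ell\rfloor$ and $p=r\ell$. For large $n$, we have $n/4\le p\le n/2-1$. Split each $z\in\mathbb R^p$ into blocks $z^{(1)},\dots,z^{(r)}$ of length $\ell$.

**A code.** We use the Gilbert–Varshamov argument. Take a uniformly random $\lfloor\ell/10\rfloor\times\ell$ matrix over $\mathbb F_2$. A fixed nonempty set of columns sums to zero with probability $2^{-\lfloor\ell/10\rfloor}$. There are at most $2^{0.081\ell}$ sets of size at most $\ell/100$. For large $\ell$, some matrix therefore has no nonempty zero-sum set of that size.

Write its row space as $\mathcal C\subseteq\{\pm1\}^\ell$. Then $|\mathcal C|\le2^{\ell/10}$, and a uniform $\omega\in\mathcal C$ satisfies

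$$\mathbb E\prod_{i\in J}\omega_i=0\qquad\text{for }1\le|J|\le\ell/100. \tag{7}$$

For $a\in\{\pm1\}^\ell$, let $F(a)=\max_{\omega\in\mathcal C}a^T\omega$. For uniform $a$, the subgaussian maximal inequality gives

$$\mathbb EF(a)\le\sqrt{2\ell\ln|\mathcal C|}<0.4\ell.$$

Call $s\in\{\pm1\}^p$ *typical* if $\sum_jF(s^{(j)})\le p/2$. For uniform $s$, this sum has variance at most $r\ell^2$. So $s$ is typical with probability at least $1-100/r$.

**The feasible region.** Let $P_0$ consist of the pairs $(t,z)\in\mathbb R\times\mathbb R^p$ satisfying

$$t\le1,\qquad|z_i|\le\frac t{\sqrt p}\ \ \text{for all }i,\qquad a^Tz^{(j)}\le\frac{tF(a)}{\sqrt p}\ \ \text{for all }j\text{ and }a\in\{\pm1\}^\ell.$$

This is a pyramid with apex $0$ and base in $\{t=1\}$. Its points have norm at most $\sqrt2$. Its base contains $(1,\omega/\sqrt p)$ for every $\omega\in\mathcal C^r$.

By Theorem 4(c), there is a subspace $V\subset\mathbb R^n$ of dimension $p+1$ with $\kappa_{\rm unif}(V)\le10$. Let $U:\mathbb R^{p+1}\to V$ be a linear isometry, and put $P=UP_0+2\cdot\mathbf 1$. This polytope lies in the nonnegative orthant and has $V(P)\subseteq V$. It is described by $O(n)+r2^\ell=O(n^{1+\zeta})$ inequalities.

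**The objectives.** For $\beta>0$ and $s\in\{\pm1\}^p$, let

$$c^s=\beta\,U\big(-\tfrac34\sqrt p,\ s\big).$$

The best objective value on the base, minus the value at the apex, is

$$\frac\beta{\sqrt p}\Big(\sum_jF(s^{(j)})-\frac{3p}4\Big).$$

If $s\in\mathcal C^r$, this is positive, and the bounds on $|z_i|$ show that the image of $(1,s/\sqrt p)$ is the unique optimum.

If $s$ is typical, the apex is the unique optimum. Every other vertex has gap at least $\beta\sqrt p/4$ and is at distance at most $\sqrt2$ from the apex. Thus $\tau_i=32/(\beta^2p)$ is feasible in the definition of $Low$, and

$$Low(c^s)\le128/\beta^2. \tag{8}$$

**Static indistinguishability.** Suppose each coordinate of $c^s$ is sampled $T$ times. After passing to empirical means and rotating, the only data that depend on $s$ are $\alpha s+g$, where $\alpha=\beta\sqrt T$ and $g\sim\mathcal N(0,I_p)$.

Let $\mu_0$ be the law of one block of these data when its signs are uniform on $\{\pm1\}^\ell$. Let $\mu_1$ be the law when they are uniform on $\mathcal C$. Then

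$$\frac{d\mu_1}{d\mu_0}(y)=\mathbb E_{\omega\in\mathcal C}\prod_{i=1}^\ell\big(1+\omega_i\tanh(\alpha y_i)\big).$$

Define $\alpha_\zeta>0$ by $(2\alpha_\zeta^2)^{1/100}=2^{-1-2/\zeta}$, and suppose $\alpha\le\alpha_\zeta$. Under $\mu_0$, the variables $\tanh(\alpha y_i)$ are independent and centered, with second moment at most $\alpha^2(1+\alpha^2)\le2\alpha^2$. Expanding the product and using (7),

$$\chi^2(\mu_1\|\mu_0)\le\sum_{|J|>\ell/100}(2\alpha^2)^{|J|}\le2^\ell(2\alpha^2)^{\ell/100}\le2^{-2\ell/\zeta}\le\frac{4^{1/\zeta}}{n^2}.$$

Over all $r\le n$ blocks, the $\chi^2$ divergence is at most $(1+4^{1/\zeta}n^{-2})^n-1=o(1)$. So the data under uniform $s\in\{\pm1\}^p$ and under uniform $s\in\mathcal C^r$ are at total variation distance $o(1)$, uniformly in $\alpha\le\alpha_\zeta$.

**Active algorithms.** Let $\mathcal A$ be $\delta$-correct, and put $N=n\alpha_\zeta^2/(20\beta^2)$. Suppose that $\mathcal A$ draws at most $N/10$ samples in expectation on every $c^s+v$ with $s$ typical and $v\in V^\perp$.

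Consider the event that $\mathcal A$ outputs the apex within $N$ requests. By Markov's inequality, it has probability at least $0.8$ on all these objectives. It has probability at most $0.1$ on $c^s+v$ when $s\in\mathcal C^r$.

Simulate at most $N$ requests of $\mathcal A$ by Algorithm 1, with the uniform design and $\bar\kappa=10$. This uses

$$T\le10(N+1)/n+1\le\alpha_\zeta^2/\beta^2$$

samples per coordinate, provided $\beta$ is small. By Theorem 2, the probabilities of the event under the two distributions of $s$ differ by at least $0.8(1-100/r)-0.1$. For large $n$, this contradicts the total variation bound.

Hence, for every small $\beta$, there is an objective $c=c^s+v$ with $s$ typical on which the expected number of samples exceeds $N/10$. By (8),

$$\frac N{10}\ge\frac{\alpha_\zeta^2}{25600}\,n\,Low(c).$$

The instance lower bound of Zheng et al., stated in Section 3.2, gives $\Omega(Low(c)\ln(1/\delta))$ on the same objective. Averaging the two bounds gives the claimed order. Finally, $\beta^2Low(c^s)$ takes finitely many positive values over typical $s$, independently of $\beta$, so $Low(c)\to\infty$ as $\beta\to0$. ∎
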